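# Lipschitz-Constrained Convolutional and Graph Networks: An Exact Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard way to guarantee that a neural network is 1-Lipschitz is to bound the norm of each layer. For fully connected networks, this constraint was recently shown to cost no approximation power. We determine what it costs when weights are shared, as in convolutional and graph networks. A map is a limit of such networks if and only if it is nonexpansive with respect to every fractional isomorphism of the underlying domains. It follows that Lipschitz-constrained networks are universal on images, finite groups, sets and trees. On general graphs they are not: a single 1-Lipschitz round of message passing can require an arbitrarily large product of layer norms, at any depth and width. Placing the hidden features on directed edges restores universality for message-passing maps. The proof uses only upper frame bounds and the modulus, so it treats all of these architectures at once.

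## I. Introduction

Many uses of a neural network require a bound on its Lipschitz constant. Such a bound converts a classification margin into a guaranteed radius of robustness [3], and it underlies convergence proofs for image reconstruction with learned denoisers [4]. The bound is usually obtained by constraining each layer. Huster, Chiang and Chadha [5] asked for network families in which a bound of this kind loses nothing.

Anil, Lucas and Grosse [6] answered the question for $\infty$-norm constraints. The Euclidean case remained open [7] until Goujon [8] and Murari, Furuya and Schönlieb [9] settled it for fully connected networks.

Networks for images, sets and graphs share their weights across positions. Which maps can be approximated when every layer must both share its weights and be nonexpansive? To our knowledge, no characterization is known. A natural guess is that every nonexpansive map within reach of the unconstrained architecture can be approximated. We show that this is true for images and false for graphs.

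*Contributions.* We start from an idea of Wiatowski and Bölcskei [1]: the equivariance and stability of a filter-and-modulus network can be proved without reference to the structure of its filters. We extend their argument from translations to all doubly stochastic matrices that commute with the filters. Each such matrix gives an inequality that every network obeys. Our main result is that these inequalities are the only obstructions (Theorem 1). From it we derive an exact criterion for universality (Corollary 1), an unbounded loss for graph networks with vertex features (Theorem 2), and universality for graph networks with edge features (Theorem 3).

*Notation and preparatory material.* All matrices are real. We write $\langle A,B\rangle=\operatorname{tr}(A^TB)$, $\mathrm{Id}$ for the identity, and $\mathbf 1$ for the all-ones vector. A signal with $c$ channels on a finite set $V$ is a matrix $X\in\mathbb R^{V\times c}$. Its rows are $X_u$, their Euclidean norms are $|X_u|$, and $\|X\|$ is the Frobenius norm. Operator norms are written $\|\cdot\|_{\rm op}$. Nonexpansive means 1-Lipschitz. The concatenation of the channels of two signals is $(Z,Z')$.

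## II. Frame networks and fully connected networks

The feature extractors of [1] alternate convolutional filter banks with the modulus. They commute with translations. If every filter bank has upper frame bound at most one, they are also nonexpansive, as Mallat had shown for wavelets [2]. Together, these properties say that

$$\|\Phi(X)-T\Phi(X')\|\le\|X-TX'\|\tag{1}$$

for every translation $T$. Whether (1) is the only restriction on $\Phi$ is not considered there.

Without weight sharing the corresponding converse is known. ReLU networks whose weight matrices have spectral norm at most one are dense, uniformly on compact sets, in the nonexpansive maps $\mathbb R^p\to\mathbb R^q$ [8]; see also [9]. This theorem can be applied to a vectorized graph signal, but the layers it produces need not be graph filters.

## III. Networks with shared weights

We first describe the domains on which signals live. Fix $d\ge1$.

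**Definition 1.** A *domain* $G$ is a finite set $V$ with entrywise nonnegative matrices $S_1,\dots,S_d\in\mathbb R^{V\times V}$. We put $S_0=\mathrm{Id}$ and $S_{d+i}=S_i^T$, and require the graph with weight matrix $S=\sum_{i=1}^{2d}S_i$ to be connected. A *domain collection* $\mathcal G$ is a finite set of domains.

For images, the $S_i$ are the one-pixel shifts, with periodic boundary or zero padding. For sets, $S_1=\mathbf 1\mathbf 1^T$. For graphs, $S_1$ can be the adjacency matrix, a normalized version of it, or a large multiple of the identity minus the Laplacian.

**Definition 2.** A *filter bank* is a map

$$WX=\sum_{i=0}^{2d}S_iXB_i ,$$

where the matrices $B_i\in\mathbb R^{c\times c'}$ are the same on all domains. Its norm $\|W\|_{\rm op}$ is the largest of its operator norms on the domains in $\mathcal G$.

A *network* is a finite composition of affine layers $X\mapsto WX+\mathbf 1b^T$ and modulus layers, which take entrywise absolute values in some of the channels. Its *gain* is the product of the norms of its filter banks. It is *normalized* if each of these norms is at most one.

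Thus $\|W\|_{\rm op}^2$ is the upper frame bound of $W$. The modulus is positively homogeneous, so a network of gain at most $L>0$ is $L$ times a normalized network.

The following matrices take the place of the translations in (1).

**Definition 3.** A *fractional isomorphism* between domains $G$ and $G'$ is a nonnegative matrix $\Pi\in\mathbb R^{V\times V'}$ with row sums $1/|V|$ and column sums $1/|V'|$, such that $S_i\Pi=\Pi S_i'$ for $1\le i\le 2d$. For signals $X$ on $G$ and $X'$ on $G'$, set

$$\delta_\Pi(X,X')=\Big(\sum_{u,v}\Pi_{uv}\,|X_u-X'_v|^2\Big)^{1/2}.$$

For adjacency matrices this is, up to scaling, the classical notion of [10], [11].

## IV. Main result

**Theorem 1.** *Let $\mathcal G$ be a domain collection and let $\mathcal D$ be any set of pairs $(G,X)$ with $G\in\mathcal G$ and $X\in\mathbb R^{V\times p}$. Let $F$ assign to each pair a signal $F(X)\in\mathbb R^{V\times q}$. The following are equivalent.*

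*(a) On every bounded subset of $\mathcal D$, the map $F$ is a uniform limit of normalized networks.*

*(b) For all $(G,X),(G',X')\in\mathcal D$, not necessarily distinct, and every fractional isomorphism $\Pi$ between $G$ and $G'$,*

$$\delta_\Pi\big(F(X),F(X')\big)\le\delta_\Pi(X,X').\tag{2}$$

The proof is in Appendix B. Applied to $F/L$, the theorem shows that the gain needed to approximate $F$ is the supremum of the ratio of the two sides of (2). On finite data this can be computed by linear programming.

**Remark 1.** The class of limits does not depend on the details of Definition 2. The proof of (a)⇒(b) also covers filters that are arbitrary polynomials in the $S_i$, and arbitrary nonexpansive nonlinearities applied to each row. Allowing these therefore adds no limits. Replacing the modulus by ReLU loses none, by the theorem of [8] quoted in Section II.

An *automorphism* of $G$ is a permutation matrix that commutes with all $S_i$. Following Tinhofer [10], call $G$ *compact* if every doubly stochastic matrix that commutes with all $S_i$ is a convex combination of automorphisms.

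**Corollary 1.** *Normalized networks on $G$ approximate, uniformly on bounded sets and for all $p,q$, every nonexpansive map that commutes with the automorphisms of $G$, if and only if $G$ is compact. In particular, they approximate:*

1. *all translation-equivariant nonexpansive maps on periodic images, and more generally on finite groups;*
2. *all nonexpansive maps on images of a given size with zero padding;*
3. *all permutation-equivariant nonexpansive maps on sets of a given size;*
4. *all equivariant nonexpansive maps on a tree, with $S_1$ its adjacency matrix.*

For two-dimensional images, these networks use only $3\times3$ kernels.

Next consider connected simple graphs, with $S_1$ the adjacency matrix. A *covering map* is a graph homomorphism that is bijective on the neighborhood of each vertex. We call $F$ a *message-passing map* if it commutes with pulling signals back along covering maps. Every rule that repeatedly updates a vertex from its own feature and the multiset of its neighbors' features has this property.

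**Theorem 2.** *(i) Let $\varphi(t)=\operatorname{sign}(t)\max(|t|-3,0)$. The diffusion step*

$$F(X)_u=X_u+\tfrac13\sum_{v\sim u}\varphi(X_v-X_u)$$

*is nonexpansive on every graph of maximum degree three. On no cubic graph of girth at least seven is it a limit of normalized networks.*

*(ii) Let $k\ge3$ be odd and $a=\sqrt k/2$. There is a one-round message-passing map $F$ that is nonexpansive on every regular graph and is a limit of unconstrained networks on each of them. There are also a regular graph and a signal $X$ such that $F(X)$ takes the values $0$ and $a$, while every network $\Phi$ of gain at most $L$ satisfies*

$$|V|^{-1/2}\,\|\Phi(X)-F(X)\|\ge (a-L)/2 .$$

The constant output $a/2$ has error $a/2$. Thus networks of gain $o(\sqrt k)$ do asymptotically no better than a constant, whatever their size.

This loss disappears when the hidden features are placed on edges. The *edge domain* of a connected simple graph with at least one edge consists of its directed edges. The matrix $S_1$ reverses each edge, and $(S_2)_{ef}$ is one if $e,f$ have the same tail and zero otherwise. Vertex signals are embedded by the isometry $(\iota X)_e=X_u/\sqrt{\deg u}$, where $u$ is the tail of $e$.

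**Theorem 3.** *Fix finitely many such graphs. Let $F$ be a message-passing map that is defined and nonexpansive on all their finite connected covers. On the given graphs, $F$ is a limit, uniformly on bounded sets, of maps $\iota^T\circ\Phi\circ\iota$ with $\Phi$ a normalized network on the edge domains.*

Both maps in Theorem 2 satisfy this hypothesis. Corollary 1 and Theorems 2 and 3 are proved in Appendix C.

## V. Relation to earlier results

For a one-point domain, Theorem 1 reduces to the fully connected universality of [8], [9]. Our proof does not use those results. Item 1 of Corollary 1 can also be derived from them by averaging over the group, as is done for unconstrained networks in [12]. On a general graph there is no group over which to average, and Theorem 2 shows that the conclusion itself fails.

Unconstrained graph networks separate the same inputs as color refinement [13], [14], whose equivalence classes are described by fractional isomorphism [10], [11]. Böker et al. [15] identify the topology that such networks induce. These results do not determine the gain needed for a given map. Theorem 1 determines it exactly.

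On a regular graph, take $X=X'$ and $\Pi$ proportional to the adjacency matrix. Then (2) says that the Dirichlet energy cannot increase, which is essentially the observation of Cai and Wang [16] in their study of oversmoothing. Theorem 1 gives the complete family of such inequalities and proves the converse.

Several devices in the proofs are borrowed. Linear interpolation of squared distances goes back to Alexander [17], and folding along bisectors to Brehm [18]. The commutator argument in Lemma 1 is standard in Lie theory. The common cover in the proof of Theorem 3 is in the spirit of Leighton [19].

Our results concern finite domain collections. They give no useful bound on the size of the approximating networks.

## Appendix A. Laplacians and commutants

Let $I$ be a finite set. For a symmetric $K\in\mathbb R^{I\times I}$, put

$$D(K)_{uv}=K_{uu}+K_{vv}-2K_{uv},$$

so that $D(ZZ^T)_{uv}=|Z_u-Z_v|^2$. A *Laplacian* is a symmetric matrix with zero row sums and nonpositive off-diagonal entries. For a Laplacian $\Lambda$, and for a vector $w$ whose entries sum to zero,

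$$\langle\Lambda,K\rangle=\tfrac12\sum_{u\ne v}(-\Lambda_{uv})D(K)_{uv},\qquad w^TKw=-\tfrac12\sum_{u,v}w_uw_vD(K)_{uv}.\tag{3}$$

The Laplacians therefore form a polyhedral cone whose dual is $\{K:D(K)\ge0\text{ entrywise}\}$. We use three standard facts.

**(F1) Farkas' lemma.** Let $\mathcal C$ be a space of matrices closed under transposition, and let $K$ be symmetric. If $\langle\Lambda,K\rangle\ge0$ for all Laplacians $\Lambda\in\mathcal C$, then $K=P+R$ with $P,R$ symmetric, $D(P)\ge0$ and $R\perp\mathcal C$. This holds because the dual of an intersection of polyhedral cones is the sum of their duals.

**(F2) Double commutant theorem.** Let $\mathcal A$ be a unital matrix algebra closed under transposition, and let $\mathcal C$ be the algebra of matrices commuting with $\mathcal A$. Every matrix that commutes with $\mathcal C$ lies in $\mathcal A$.

**(F3) Congruence.** Two finite configurations in $\mathbb R^c$ with the same pairwise distances differ by an isometry of $\mathbb R^c$. If $ZZ^T=Z'Z'^T$, then $Z'=ZB$ for some $B$ with $\|B\|_{\rm op}\le1$.

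## Appendix B. Proof of Theorem 1

We begin with (a)⇒(b). Inequality (2) passes to compositions and limits, so it suffices to check single layers. A bias leaves every difference $X_u-X'_v$ unchanged, and a modulus layer does not increase its norm.

For a filter bank $W$, stack $X$ and $X'$ into a signal $Z$ on $V\sqcup V'$ and put

$$\Lambda=\begin{pmatrix}\mathrm{Id}/|V|&-\Pi\\-\Pi^T&\mathrm{Id}/|V'|\end{pmatrix}.$$

This is a Laplacian, and $\delta_\Pi(X,X')=\|\Lambda^{1/2}Z\|$. It commutes with every $S_i\oplus S_i'$, since the list of shifts is closed under transposition. The same is then true of $\Lambda^{1/2}$. The frame bound gives

$$\|\Lambda^{1/2}WZ\|=\|W\Lambda^{1/2}Z\|\le\|\Lambda^{1/2}Z\|,$$

as required.

We turn to (b)⇒(a). The choice $\Pi=\mathrm{Id}/|V|$ shows that $F$ is nonexpansive on each domain, as are all normalized networks. Bounded sets have finite $\varepsilon$-nets, so it suffices to approximate $F$ on finitely many inputs.

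Let $I$ be the disjoint union of their vertex sets, with one copy for each input. Stack the inputs into $X\in\mathbb R^{I\times p}$ and their images under $F$ into $Y\in\mathbb R^{I\times q}$. From now on the $S_i$ are the resulting block diagonal matrices. Let $\mathcal A$ be the unital algebra they generate and $\mathcal C$ its commutant. Both are closed under transposition.

Let $\mathcal O$ be the set of signals on $I$ that are limits of outputs $\Phi(X)$ of normalized networks. It is closed, and it is preserved by normalized layers. We must show that $Y\in\mathcal O$.

**Lemma 1.** *(i) If $Z,Z'\in\mathcal O$ and $0\le\eta\le1$, then $(\sqrt{1-\eta}\,Z,\sqrt\eta\,Z')\in\mathcal O$.*

*(ii) Let $W$ be a linear map of $\mathbb R^{I\times c}$ of norm at most one whose channel-to-channel blocks lie in $\mathcal A$. If $Z\in\mathcal O$ has $c$ channels, then $WZ\in\mathcal O$.*

*Proof.* (i) Apply the isometry $X\mapsto(\sqrt{1-\eta}\,X,\sqrt\eta\,X)$. Then run one network on each group of channels, with biases multiplied by $\sqrt{1-\eta}$ and $\sqrt\eta$ respectively.

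(ii) Work with $2c+1$ channels. Let $\Sigma$ be the closure of the set of products of filter banks of norm at most one, acting on signals on $I$. Let $\mathfrak g$ consist of the operators $J$ with $e^{tJ}\in\Sigma$ for all real $t$. The Lie–Trotter and commutator product formulas show that $\mathfrak g$ is a Lie algebra.

For channels $\alpha\ne\beta$ and $A\in\mathcal A$, let $J_{\alpha\beta}(A)$ have block $A$ in position $(\alpha,\beta)$, block $-A^T$ in position $(\beta,\alpha)$, and zeros elsewhere. The operator $J=J_{\alpha\beta}(S_i)$ is a filter bank that is skew-symmetric on every domain. Hence

$$\frac{\mathrm{Id}+tJ/m}{\sqrt{1+t^2\|J\|_{\rm op}^2/m^2}}$$

is a filter bank of norm at most one. Its $m$-th power tends to $e^{tJ}$, so $J\in\mathfrak g$. For distinct $\alpha,\beta,\gamma$,

$$[J_{\alpha\beta}(A),J_{\beta\gamma}(A')]=J_{\alpha\gamma}(AA').$$

Induction on the length of words in the $S_i$ gives $J_{\alpha\beta}(A)\in\mathfrak g$ for every $A\in\mathcal A$.

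Let $M$ have the singular vectors of $W$, with each singular value $s$ replaced by $\arcsin s$. Then $M$ is $W$ times a polynomial in $W^TW$, so its blocks lie in $\mathcal A$. Consequently

$$J=\begin{pmatrix}0&-M^T\\M&0\end{pmatrix}\oplus0\in\mathfrak g .$$

The block of $e^J$ leading from the first $c$ channels to the next $c$ is $W$. Pad $Z$ with zero channels, apply $e^J$, and discard the unwanted channels. ∎

*Step 1: The positions that networks can separate.* Let $\mathcal F$ be the set of $f\in\mathbb R^I$ such that $\beta f\in\mathcal O$ for some $\beta>0$. By Lemma 1(i), it is a linear space. It contains $\mathbf 1$ and the columns of $X$. It is closed under the $S_i$ and under the modulus, and hence under pointwise minima.

Partition $I$ into *cells*, two positions sharing a cell if all $f\in\mathcal F$ agree on them. Given distinct cells $a,b$, some $f_b\in\mathcal F$ equals one on $a$ and zero on $b$. Thus the indicator $h_a=\min_{b\ne a}|f_b|$ lies in $\mathcal F$; if there is only one cell, $h_a=\mathbf 1$. So $\mathcal F$ is the space of vectors that are constant on cells.

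Let $H$ have the columns $h_a$, and let $Q=\sum_a h_ah_a^T/|a|$ be the orthogonal projection onto $\mathcal F$. Lemma 1(i) gives $\beta H\in\mathcal O$ for some $\beta>0$. Since $\mathcal F$ is invariant under the $S_i$ and their transposes, $Q\in\mathcal C$.

*Step 2: A decomposition of $XX^T-YY^T$.* We first show that

$$\langle\Lambda,XX^T-YY^T\rangle\ge0\quad\text{for every Laplacian }\Lambda\in\mathcal C.\tag{4}$$

Choose $t$ so large that $M=t\,\mathrm{Id}-\Lambda$ is entrywise nonnegative, and put $s=S\mathbf 1$. We have $\Lambda s=S\Lambda\mathbf 1=0$. By (3), $s_u=s_v$ whenever $M_{uv}>0$.

Let $\Pi$ be the block of $M$ belonging to two of the inputs, possibly equal. It intertwines the shifts of their domains. Its row sums $r=\Pi\mathbf 1$ satisfy

$$(Sr)_u=\sum_v\Pi_{uv}s_v=s_ur_u .$$

So $r$ lies in the kernel of the Laplacian $\operatorname{diag}(s)-S$ of a connected graph, and is constant. By symmetry of $M$, the column sums are also constant. Every nonzero block of $M$ is therefore a positive multiple of a fractional isomorphism. Summing the squares of (2) over the blocks, with these multiples as weights, proves (4).

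By (F1),

$$XX^T-YY^T=P+R,\qquad D(P)\ge0,\quad R\perp\mathcal C .$$

The matrix $\mathrm{Id}-Q$ is a Laplacian in $\mathcal C$. As $QX=X$, inequality (4) gives $QY=Y$. It follows that $\langle\mathrm{Id}-Q,P\rangle=0$. By (3), $D(P)$ vanishes on pairs in the same cell.

For distinct cells $a,b$, apply the second identity in (3) with $w=h_a/|a|-h_b/|b|$. It shows that $D(QPQ)$ equals, on $a\times b$, the average $\theta_{ab}\ge0$ of $D(P)$ over $a\times b$. Moreover $QRQ\perp\mathcal C$, because $Q\mathcal CQ\subseteq\mathcal C$. Put

$$P_{ab}=-\tfrac12\theta_{ab}\,(h_ah_b^T+h_bh_a^T).$$

Then $D(P_{ab})$ equals $\theta_{ab}$ between $a$ and $b$ and vanishes elsewhere. The remainder $P_0=QPQ-\sum_{a<b}P_{ab}$ satisfies $D(P_0)=0$. Since $XX^T-YY^T=QPQ+QRQ$, we have obtained

$$XX^T-YY^T=E_1+\dots+E_m,\tag{5}$$

where each $E_j$ is symmetric, satisfies $E_j=QE_jQ$, and is of one of two types:

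- **Filter type:** $E_j\perp\mathcal C$.
- **Fold type:** $D(E_j)\ge0$, and $D(E_j)$ vanishes except between at most one pair of distinct cells.

*Step 3: Realizing one summand.* Call a positive semidefinite matrix $K=QKQ$ *reachable* if $K=ZZ^T$ for some $Z\in\mathcal O$. By (F3), every $Z$ with $ZZ^T=K$ then lies in $\mathcal O$.

We claim that if $K$ is reachable, $t\ge0$, and $K'=K-tE_j$ is positive semidefinite, then $K'$ is reachable. Put $Z=K^{1/2}$ and $Z'=K'^{1/2}$, both with $c=|I|$ channels.

Suppose $E_j$ is of filter type. For every $C\in\mathcal C$,

$$\|CZ\|^2=\langle C^TC,K\rangle=\langle C^TC,K'\rangle=\|CZ'\|^2 .$$

Thus $CZ\mapsto CZ'$ is a well-defined linear isometry on the subspace $\mathcal CZ$ of $\mathbb R^{I\times c}$. Extend it by zero on the orthogonal complement, and call the result $W$. Both subspaces are invariant under left multiplication by $\mathcal C$, so $W$ commutes with this action. By (F2), its channel-to-channel blocks lie in $\mathcal A$. Lemma 1(ii) gives $Z'=WZ\in\mathcal O$.

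Suppose $E_j$ is of fold type. The rows of $Z$ and $Z'$ are constant on each cell $e$; call their values $z_e$ and $z_e'$. If all pairwise distances agree, then (F3) supplies an affine layer mapping $Z$ to $Z'$.

Otherwise the distances agree except for one pair $a,b$, for which $|z_a'-z_b'|<|z_a-z_b|$. After applying an isometry to the rows of $Z$, we may assume $z_e=z_e'$ for all $e\ne a$. Consider the hyperplane bisecting $z_a$ and $z_a'$. It contains every $z_e$ with $e\ne a,b$, and $z_b$ lies on the same side as $z_a'$. Folding $\mathbb R^c$ onto that side sends $z_a$ to $z_a'$ and fixes the other points.

This fold consists of an isometry, the modulus in one channel, and the inverse isometry. Hence $Z'\in\mathcal O$, and the claim is proved.

*Step 4: Taking small steps.* Fix $0<\eta<1$. By Lemma 1(i), the matrix

$$K_0=(1-\eta)XX^T+\eta\beta^2HH^T$$

is reachable. Choose a positive integer $N\ge\sum_j\|E_j\|_{\rm op}/(\eta\beta^2)$. Subtract $(1-\eta)E_1/N,\dots,(1-\eta)E_m/N$ in turn, and perform this cycle $N$ times. After $\ell$ full cycles and $j$ further subtractions, (5) shows that the matrix is

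$$(1-\eta)\Big[\big(1-\tfrac\ell N\big)XX^T+\tfrac\ell NYY^T\Big]+\eta\beta^2HH^T-\frac{1-\eta}N\sum_{i\le j}E_i .$$

It is positive semidefinite, since $HH^T\succeq Q$ and $E_i\preceq\|E_i\|_{\rm op}Q$. By Step 3, all these matrices are reachable.

The last one is $(1-\eta)YY^T+\eta\beta^2HH^T$. Therefore $(\sqrt{1-\eta}\,Y,\sqrt\eta\,\beta H)\in\mathcal O$. Discarding the second group of channels and letting $\eta\to0$ gives $Y\in\mathcal O$. ∎

## Appendix C. Proofs of the remaining results

### Proof of Corollary 1

Let $n=|V|$. If $n\Pi=\sum_T\pi_TT$ is a convex combination of automorphisms, then

$$n\,\delta_\Pi(X,X')^2=\sum_T\pi_T\|X-TX'\|^2 .$$

On a compact domain, every equivariant nonexpansive map therefore satisfies (2).

If $G$ is not compact, there is a fractional isomorphism $\Pi$ of $G$ with itself such that $n\Pi$ lies outside the convex hull of the automorphisms. Choose a matrix $M$ with $\langle n\Pi,M\rangle>\langle T,M\rangle$ for all automorphisms $T$. For $X=\mathrm{Id}$ and $X'=M^T$,

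$$n\,\delta_\Pi(X,X')^2=\|X\|^2+\|X'\|^2-2\langle n\Pi,M\rangle<\min_T\|X-TX'\|^2 .$$

The map $F(Z)=n^{-1/2}\min_T\|Z-TX'\|\,\mathbf 1$ is equivariant and nonexpansive, and it violates (2).

It remains to check that the four examples are compact.

1. Let the $S_i$ be right translations by generators of a finite group. A commuting matrix has entries depending only on $uv^{-1}$. If it is doubly stochastic, it is a convex combination of left translations.
2. With zero padding, $\prod_{i=1}^d(\mathrm{Id}-S_i^TS_i)$ is the projection onto a corner pixel. Multiplying it on both sides by shifts gives every matrix unit. Hence only scalar matrices commute with all shifts.
3. This is Birkhoff's theorem that doubly stochastic matrices are convex combinations of permutation matrices.
4. Trees are compact by a theorem of Tinhofer [10]. ∎

### Proof of Theorem 2

(i) Let $\partial$ be the incidence matrix. Since $\varphi$ is odd, nondecreasing and 1-Lipschitz,

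$$F(X)-F(X')=\big(\mathrm{Id}-\tfrac13\partial^T\Theta\,\partial\big)(X-X')$$

for a diagonal $\Theta$ with entries in $[0,1]$. As $0\preceq\partial^T\Theta\,\partial\preceq6\,\mathrm{Id}$, the map is nonexpansive.

In a cubic graph of girth at least seven, fix an edge $uv$. Give $u$ the value $2$, its other two neighbors the value $5$, and their four further neighbors the value $2$. Use the negatives of these values on the side of $v$, and zero elsewhere.

Only the edge $uv$ carries a difference larger than three. So $F$ changes only the values at $u$ and $v$, to $\pm5/3$. The sum of squared differences over all edges increases by

$$5\cdot(10/3)^2-(16+4\cdot9)=32/9 .$$

Hence (2) fails for $X=X'$ and $\Pi=S_1/(3|V|)$.

(ii) *The graph.* Let $\Delta=6k+4$. Regular graphs of any degree at least three and arbitrarily large girth exist [20]. Taking a component of a bipartite double cover, we obtain a connected bipartite $\Delta$-regular graph $\Gamma_0$ of girth greater than $4k$.

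Consider all pairs $(h,\omega)$, where $h$ is a vertex of $\Gamma_0$ and $\omega$ is a set of its edges. For each edge $hh'$, join $(h,\omega)$ to $(h',\omega\triangle\{hh'\})$. Let $\Gamma$ be a component of this graph and $V$ its vertex set. It covers $\Gamma_0$, so it is bipartite and $\Delta$-regular, with girth greater than $4k$.

Let $A_j$ be the indicator matrix of pairs at distance $j$ in $\Gamma$. Our domain $G$ is the regular graph with adjacency matrix $A_k$. Two vertices with a common neighbor in $\Gamma$ have a common neighbor in $G$, because $\Delta\ge3$. Since $k$ is odd, $G$ also joins the two sides of $\Gamma$. Hence $G$ is connected.

We have $A_2=A_1^2-\Delta\,\mathrm{Id}$ and $A_{j+1}=A_1A_j-(\Delta-1)A_{j-1}$ for $2\le j<k$. So $A_k$ commutes with $A_1$, and $\Pi=A_1/(\Delta|V|)$ is a fractional isomorphism of $G$ with itself.

*The signal.* Let $X_{(h,\omega)}$ be the indicator vector of $\omega$. Then $\delta_\Pi(X,X)=1$.

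Let $\mu_u$ be the empirical distribution of $X$ over the neighbors of $u$ in $G$. For $u=(h,\omega)$, it is the law of the indicator of $\omega\triangle\gamma$, where $\gamma$ is the edge set of a uniformly random path of length $k$ from $h$. Each fixed edge belongs to $\gamma$ with probability at most $1/\Delta$, since containing it determines the first step.

Write $\mathsf W$ for the 1-Wasserstein distance. We claim that $\mathsf W(\mu_u,\mu_{u'})\ge a$ whenever $u=(h,\omega)$ and $u'=(h',\omega')$ lie on opposite sides. Couple the paths $\gamma,\gamma'$ arbitrarily and put $\sigma=\omega\triangle\omega'$. The squared distance between the two samples is $|\sigma\triangle\gamma\triangle\gamma'|$. If $|\sigma|>3k$, this always exceeds $k$.

If $|\sigma|\le3k$, then $\gamma$ meets $\sigma$ with probability at most $3k/\Delta$. If $\gamma$ meets $\gamma'$, their union contains a path of length at most $2k$ from $h$ to $h'\ne h$. By the girth assumption there is at most one such path in $\Gamma_0$. Its first edge lies in $\gamma\cup\gamma'$ with probability at most $2/\Delta$.

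So with probability at least $1-(3k+2)/\Delta=1/2$, the set $\gamma$ is disjoint from both $\sigma$ and $\gamma'$. The samples are then at distance at least $\sqrt k$. This proves the claim.

*The map.* Let $V_0$ be one side of $\Gamma$, and put

$$\psi(\mu)=\min\Big(a,\ \min_{w\in V_0}\mathsf W(\mu,\mu_w)\Big).$$

For a signal $Z$ on any regular graph, let $F(Z)_u$ be $\psi$ of the empirical distribution of $Z$ over the neighbors of $u$. Then $|F(Z)_u-F(Z')_u|$ is at most the average of $|Z_v-Z'_v|$ over $v\sim u$. By Jensen's inequality and regularity, $F$ is nonexpansive.

On probability measures supported in a fixed compact set, the Stone–Weierstrass theorem approximates $\psi$ uniformly by polynomials in finitely many moments. Hence $F$ is approximated by a rowwise map, a neighborhood average, and a second rowwise map. Unconstrained networks approximate all continuous rowwise maps on bounded sets, so $F$ is a limit of such networks.

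On $G$, the signal $F(X)$ equals zero on $V_0$ and $a$ elsewhere. Thus $\delta_\Pi(F(X),F(X))=a$. A network of gain at most $L$ has $\delta_\Pi(\Phi(X),\Phi(X))\le L$, by Theorem 1. The function $Z\mapsto\delta_\Pi(Z,Z)$ is a seminorm bounded by $2|V|^{-1/2}\|Z\|$, and the stated bound follows. ∎

### Proof of Theorem 3

We verify (2) for the map $\iota X\mapsto\iota F(X)$. The fractional isomorphisms between two edge domains form a rational polytope, and the square of (2) is linear in $\Pi$. We may therefore take $\Pi$ rational, and rescale it to have integer entries.

For vertices $u,v$ of the two graphs, consider the block of $\Pi$ indexed by the edges leaving $u$ and the edges leaving $v$. The relation $S_2\Pi=\Pi S_2'$ says that all row sums and column sums of this block are equal. A nonzero block is thus square, and by the integer form of Birkhoff's theorem it is a sum of permutation matrices.

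For each permutation $\pi$ in this sum, create a vertex labeled $(u,v)$. Give it one half-edge of type $(e,\pi(e))$ for each edge $e$ leaving $u$. In total there are $\Pi_{ef}$ half-edges of type $(e,f)$.

The relation $S_1\Pi=\Pi S_1'$ says that $\Pi_{ef}=\Pi_{\bar e\bar f}$, where the bar denotes reversal. We can therefore match the half-edges of type $(e,f)$ with those of type $(\bar e,\bar f)$. The result is a finite graph that covers both given graphs. It is simple because they are.

Let $\widehat X,\widehat X'$ be the pullbacks of $X,X'$ to this cover. Each vertex labeled $(u,v)$ has $\deg u=\deg v$ half-edges, so

$$\sum_{e,f}\Pi_{ef}\,|(\iota X)_e-(\iota X')_f|^2=\|\widehat X-\widehat X'\|^2 .$$

Since $F$ commutes with pullbacks, the same sum for $F(X)$ and $F(X')$ equals $\|F(\widehat X)-F(\widehat X')\|^2$, with $F$ applied on each component. As $F$ is nonexpansive on each component, (2) holds. Theorem 1 and the identity $\iota^T\iota=\mathrm{Id}$ finish the proof. ∎
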